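# On the primal–dual accuracy attainable by the hybrid gradient algorithm with a priori steplengths

Claude

*Autonomous unpublished manuscript*

**Abstract** Bonettini and Ruggiero proved primal convergence of the primal–dual hybrid gradient algorithm without extrapolation, for a bounded dual domain and suitable *a priori* steplengths. We determine how far their result extends to the primal–dual pair. Consider convex problems of arbitrary dimension with operator norm at most $L$, initial primal distance at most $R$ and dual diameter at most $D$. Allow all positive steplengths whose normalized dual-to-primal ratio is at most $\kappa\ge1$. Then the best worst-case restricted gap of the $N$-th pair, without averaging, is $LRD\,(N^{-1}+\kappa^{-1/4})$ up to absolute constants. The barrier $\kappa^{-1/4}$ comes from orthogonal polynomials. The matching steplengths are defined recursively from $N,\kappa,L,R,D$, and the constant in their bound is very large. We also show that no infinite sequence of positive steplengths makes the pair converge on all two-pixel $L^1$–Total Variation problems.

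**Keywords** Convex optimization · Primal–Dual Hybrid Gradient method · Lower bounds · Steplength selection · Total Variation

## 1 Introduction

Many variational models for image restoration, including those based on the Total Variation (TV) [13], have the form

$$\min_x f(x)\equiv f_0(x)+f_1(Ax).\tag{1}$$

Here $A$ is a matrix and $f_0,f_1$ are proper, convex and lower semicontinuous. Any constraint is included in $f_0$. We write $h=f_1^*$ and assume that $\operatorname{dom}h$ is bounded, as it is for TV. Then $f(x)=\max_yF(x,y)$, where

$$F(x,y)=f_0(x)+\langle y,Ax\rangle-h(y).$$

The Primal–Dual Hybrid Gradient (PDHG) method of Zhu and Chan [20], a proximal form of the Arrow–Hurwicz method [3], is

$$\begin{aligned}y_k&=(I+\tau_k\partial h)^{-1}(y_{k-1}+\tau_kAx_{k-1}),\\ x_k&=(I+\theta_k\partial f_0)^{-1}(x_{k-1}-\theta_kA^Ty_k).\end{aligned}\tag{2}$$

An early analysis is in [8]. Bonettini and Ruggiero [5, Theorem 3] proved that $\operatorname{dist}(x_k,X^*)\to0$ when the solution set $X^*$ is nonempty and bounded, the data term is locally Lipschitz on its domain, and

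$$\theta_k\to0,\quad\sum\theta_k=\infty,\quad\tau_k\to\infty,\quad\sum\theta_k/\tau_k<\infty,\quad\sum\theta_k^2<\infty.\tag{3}$$

Their theorem says nothing about $y_k$, which is needed to certify accuracy through a gap or a residual.

Without strong convexity, the published rates for the pair that we know concern averages. With constant steplengths, the averaged gap is $O(N^{-1/2})$ by [7] and $O(N^{-1})$ in matrix games by [10, 11]. A bound of the latter order for bounded composite problems is reported in [16]. The iterates themselves may fail to converge [4, 9], and their worst-case gap does not decrease for any common constant steplength [11].

Fast rates for the last iterate have been obtained by other means: anchoring [18], variable steplengths in the extragradient method [17], and negative steplengths in gradient descent–ascent [14]. In [14] negative steplengths are also shown to be necessary on unconstrained bilinear problems.

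Our aim is to find what positive *a priori* steplengths can achieve for the pair generated by (2). The answer depends on the two features singled out in [5], the bounded dual domain and the growth of $\tau_k/\theta_k$. With $L,R,D$ and the normalized ratio $\kappa$ as in Section 2, our contributions are the following:

- for arbitrary positive steplengths and any $N$, the worst-case gap of $(x_N,y_N)$ is at least $LRD\,\kappa^{-1/4}/64$ (Theorem 1);
- for given $N,\kappa,L,R,D$, we construct steplengths with gap $O(LRD(N^{-1}+\kappa^{-1/4}))$ and corresponding bounds on the optimality residuals. This order is optimal in $N$ and $\kappa$ simultaneously (Theorem 2);
- some sequences satisfying (3) make the pair approach the saddle set along a prescribed subsequence (Corollary 1), but no positive sequences guarantee this along the whole sequence (Theorem 3).

Section 2 contains the preliminaries. The lower bounds are proved in Section 3 and the matching construction in Section 4. Section 5 treats TV denoising.

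## 2 Definitions and preliminary results

All spaces are Euclidean and of finite dimension.

**Definition 1** *An $(L,R,D)$-instance consists of a problem (1) with $\|A\|\le L$ and $\operatorname{diam}(\operatorname{dom}h)\le D$, a minimizer $x^*$, and starting points $x_0\in\operatorname{dom}f_0$, $y_0\in\operatorname{dom}h$ with $\|x_0-x^*\|\le R$. Its gap is*

$$\operatorname{Gap}(x,y)=f(x)-\min_{\|x'-x^*\|\le R}F(x',y)\ \ge\ f(x)-f(x^*).$$

*For $\kappa\ge1$, positive steplengths have ratio at most $\kappa$ if $\tau_kR^2\le\kappa\,\theta_kD^2$ for all $k$. We denote by $\mathcal G(N,\kappa)$ the infimum, over such steplengths, of the supremum of $\operatorname{Gap}(x_N,y_N)/(LRD)$ over all $(L,R,D)$-instances.*

Rescaling $x$, $y$ and $F$ shows that $\mathcal G(N,\kappa)$ does not depend on $L,R,D$.

**Definition 2** *A state is a quadruple $(x,y,p,q)$ with $p\in\partial f_0(x)$ and $q\in\partial h(y)$. Its residuals are $r=p+A^Ty$ and $s=Ax-q$.*

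If $r=s=0$, then $(x,y)$ is a saddle point. Write $\Delta x_k=x_k-x_{k-1}$, and likewise for other sequences. Each step of (2) produces a state such that

$$\Delta x_k=-\theta_kr_k,\qquad\Delta y_k=\tau_k\tilde s_k,\qquad\text{where }\ \tilde s_k=Ax_{k-1}-q_k=s_k-A\Delta x_k.\tag{4}$$

Since $f_1$ is finite everywhere, each $w\in\partial f(\hat x)$ can be written as

$$w=\hat p+A^T\hat y,\qquad\hat p\in\partial f_0(\hat x),\quad A\hat x\in\partial h(\hat y).\tag{5}$$

For $\lambda>0$ we set

$$\delta_\lambda(x)=\max_{x'}\Big\{f(x)-f(x')-\frac{\|x-x'\|^2}{2\lambda}\Big\}.$$

This quantity is nondecreasing in $\lambda$ and at most $f(x)-f(x^*)$.

**Proposition 1** *Let $(x,y,p,q)$ be a state.*

*(i) We have $f(x)-D\|s\|\le F(x,y)\le f(x)$ and, for all $x'\in\operatorname{dom}f_0$,*
$$f(x)-f(x')\le f(x)-F(x',y)\le D\|s\|+\|r\|\,\|x-x'\|.$$
*In particular, $\delta_\lambda(x)\le D\|s\|+\lambda\|r\|^2/2$.*

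*(ii) If $\hat x=(I+\lambda\partial f)^{-1}x$ and $w=(x-\hat x)/\lambda$, then $\lambda\|w\|^2\le f(x)-f(\hat x)\le2\delta_\lambda(x)$.*

*(iii) One step with steplengths $\tau,\theta$ gives $\|r^+\|\le\|r\|+\|A\|D$ and $\|x^+-x^*\|\le\|x-x^*\|+\theta\|A\|D$. The second bound holds from any starting point.*

*Proof.* For (i), $s$ is a supergradient of $F(x,\cdot)$ at $y$, and $r$ is a subgradient of $F(\cdot,y)$ at $x$. For (ii), use $w\in\partial f(\hat x)$ and $\delta_\lambda(x)=f(x)-f(\hat x)-\lambda\|w\|^2/2$. For (iii), let $y^*$ be given by (5) for $0\in\partial f(x^*)$. The nonexpansive map $(I+\theta\partial f_0)^{-1}$ sends $x-\theta A^Ty^+$, $x+\theta p$ and $x^*-\theta A^Ty^*$ to $x^+$, $x$ and $x^*$, respectively. □

### 2.1 An orthogonality relation

The next identity is a form of Carmona's formula [6, 15]. We include its short proof.

**Lemma 1** *Let $m_1,\dots,m_n>0$. Define polynomials in $\beta$ by $\varphi_0=0$, $\varphi_1=1$ and $\varphi_{j+1}+\varphi_{j-1}=\beta m_j\varphi_j$. Then, for $1\le j,l\le n$,*

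$$\int_{\mathbb R}\frac{\varphi_j\varphi_l}{\varphi_n^2+\varphi_{n+1}^2}\,d\beta=\begin{cases}\pi/m_j&\text{if }j=l,\\0&\text{otherwise.}\end{cases}$$

*Proof.* Let $S$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $(m_jm_{j+1})^{-1/2}$. Put $u=(0,\dots,0,m_n^{-1/2})^T$, $v=(\sqrt{m_j}\varphi_j)_{j=1}^n$ and $H=S-iuu^T$. The recurrence gives

$$(\beta I-H)v=(\varphi_{n+1}+i\varphi_n)u.$$

By tridiagonality, no eigenvector of $H$ has last component zero. Hence all eigenvalues of $H$ have negative imaginary part. For real $\beta$, the matrix $G=(\beta I-H)^{-1}$ satisfies

$$G^*-G=2iGuu^TG^*=\frac{2i\,vv^T}{\varphi_n^2+\varphi_{n+1}^2}.$$

Closing the contour in the upper half-plane gives $\int_{-t}^tG\,d\beta\to-\pi iI$ as $t\to\infty$. Therefore $\int vv^T/(\varphi_n^2+\varphi_{n+1}^2)\,d\beta=\pi I$. □

## 3 Lower bounds for arbitrary steplengths

### 3.1 The ratio of the steplengths

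We construct a trajectory that ends far from the solution and never activates the dual projection. No monotonicity or regularity of the steplengths is assumed.

**Theorem 1** *For all $N\ge1$ and $\kappa\ge1$ we have $\mathcal G(N,\kappa)\ge\kappa^{-1/4}/64$.*

*Proof.* Take $L=R=D=1$, so that $\tau_k\le\kappa\theta_k$. Define polynomials in $\beta$ by

$$Y_k=Y_{k-1}+\beta\tau_kX_{k-1},\qquad X_k=X_{k-1}-\beta\theta_kY_k.$$

The map $(X_0,Y_0)\mapsto(X_N,Y_N)$ has determinant one. So for each $\beta$, at least one of the initial vectors $(1,0)$ and $(0,1)$ gives $Q:=X_N^2+Y_N^2\ge1$. Fix one of them for which the compact set

$$\Omega=\{\beta\in[1/2,1]:Q(\beta)\ge1\}$$

has measure $|\Omega|\ge1/4$. Put $\|\phi\|_*^2=|\Omega|^{-1}\int_\Omega\phi^2/Q\,d\beta$.

The polynomials $\varphi_{2k}=(-1)^{k-1}Y_k$ and $\varphi_{2k+1}=(-1)^kX_k$ satisfy the recurrence of Lemma 1 with weights $\tau_1,\theta_1,\dots,\tau_N,\theta_N$. For the initial vector $(0,1)$ we have $X_0=0$ and $Y_1=1$, and the lemma applies after shifting the index by one. In both cases, using $\beta\le1$ on $\Omega$, we obtain

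$$\|Y_k-Y_j\|_*^2\le4\pi\sum_{l=j+1}^k\tau_l,\qquad\Big\|\sum_{l=j+1}^k\theta_lY_l\Big\|_*^2\le4\pi\sum_{l=j+1}^k\theta_l\tag{6}$$

for $0\le j\le k\le N$.

We claim that $\|Y_k\|_*\le8\kappa^{1/4}$ for all $k\le N$. If $\sum_{l\le k}\theta_l<\kappa^{-1/2}$, then $\sum_{l\le k}\tau_l<\kappa^{1/2}$. The claim then follows from (6) and $\|Y_0\|_*\le1$.

Otherwise, let $j$ be the largest index with $\sum_{l=j}^k\theta_l\ge\kappa^{-1/2}$. By (6), the $\theta$-weighted mean of $Y_j,\dots,Y_k$ has norm at most $2\sqrt\pi\,\kappa^{1/4}$. Maximality of $j$ gives $\sum_{l=j+1}^k\tau_l<\kappa^{1/2}$. Hence each of these polynomials, and so their mean, is within $2\sqrt\pi\,\kappa^{1/4}$ of $Y_k$. This proves the claim.

By Carathéodory's theorem, there are finitely many $\beta_l\in\Omega$ and weights $\omega_l\ge0$ of sum one such that

$$\sum_l\omega_l\frac{Y_k(\beta_l)^2}{Q(\beta_l)}=\|Y_k\|_*^2,\qquad0\le k\le N.$$

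Choose $A=\operatorname{diag}(\beta_l)$, $f_0=0$ and $f_1=\frac12\|\cdot\|$. Then $x^*=0$ and $h$ is the indicator of the ball of radius $1/2$. With $\varepsilon=\kappa^{-1/4}/16$, define the components

$$(x_k(l),y_k(l))=\varepsilon\sqrt{\omega_l/Q(\beta_l)}\;(X_k(\beta_l),Y_k(\beta_l)).$$

We have $\|x_0\|\le\varepsilon\le1$ and $\|y_k\|\le1/2$ for all $k$. The projection is therefore inactive, and these vectors are the iterates of (2). Finally, $\|x_N\|^2+\|y_N\|^2=\varepsilon^2$, so

$$\operatorname{Gap}(x_N,y_N)=\tfrac12\|Ax_N\|+\|A^Ty_N\|\ge\varepsilon/4.\qquad\square$$

**Remark.** A worst-case gap of $\varepsilon LRD$, for small $\varepsilon$, thus requires a normalized ratio of order at least $\varepsilon^{-4}$ at some iteration, however long the method runs. The choices $\tau_k\asymp k$, $\theta_k\asymp1/k$ of [5, 20] cannot guarantee a gap better than order $N^{-1/2}$, even if the first $N$ steplengths are rearranged.

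### 3.2 The number of iterations

Lower bounds of order $1/N$ are known for general first-order methods [12]. For (2), the usual propagation argument gives a TV example.

**Proposition 2** *For all $N\ge1$ and $\kappa\ge1$ we have $\mathcal G(N,\kappa)\ge1/(64N)$.*

*Proof.* On a line of $4N$ pixels, take $(Ax)(i)=x(i+1)-x(i)$, $f_1=\|\cdot\|_1$ and $f_0(x)=|x(1)|$. Start from $x_0(i)=i-1$ and $y_0=0$. Here $x^*=0$, and we may take $L=2$, $R=(4N)^{3/2}$ and $D=2(4N)^{1/2}$. Thus $LRD=64N^2$.

By induction on $1\le k\le N$, the entries $y_k(i)$ with $k\le i\le4N-k$ are all equal, and $x_k(i)=i-1$ for $k<i\le4N-k$. Therefore $f(x_N)\ge x_N(3N)-x_N(N+1)\ge N$. □

## 4 An optimal choice of the steplengths

Let $\eta\in(0,1]$ be the absolute constant fixed in Lemma 2 below. Multiply $f_0,A,h$ by $\eta/L$ and divide both steplengths by $\eta/L$. This preserves the iterates and the ratio, and multiplies the residuals and the gap by $\eta/L$. We may therefore assume $\|A\|\le\eta$.

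Unless stated otherwise, we take $\tau_k=1/\theta_k$. The *energy* of the $k$-th state is

$$K_k=\theta_k\|r_k\|^2+\theta_k^{-1}\|s_k\|^2.$$

The idea is as follows. A step with very small $\theta$ has small energy, because the dual domain is bounded. If $\theta$ then increases slowly, the energy stays small, as an adiabatic invariant does in mechanics [2, §52]. At the end both residuals are small. Any decrease of $F$ during this process adds energy, and a recursion will control that effect.

### 4.1 Slowly increasing steplengths

**Definition 3** *Positive numbers $\theta_0,\dots,\theta_m$ form a ramp if $\gamma_k=\frac12\log(\theta_k/\theta_{k-1})$ satisfies $\gamma_1\ge\dots\ge\gamma_m\ge0$. The ramp is $\ell$-slow if $m\le\ell^3$ and $\gamma_1+\sum_k\gamma_k^2\le1/\ell$. We allow $m=0$.*

We run the steps $\theta_1,\dots,\theta_m$ from an arbitrary state of index $0$. Put $F_k=F(x_k,y_k)$ and

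$$B^x_{i,k}=f_0(x_k)-f_0(x_i)-\langle p_i,x_k-x_i\rangle\ge0.$$

Define the Bregman divergence $B^y_{i,k}$ in the same way from $h,q,y$, and set

$$\bar K=\max_{0\le k\le m}K_k,\qquad b=\sum_{k=1}^m(B^x_{k,k-1}+B^y_{k,k-1}),$$

$$W=K_0+\max_{0\le j\le m}\sum_{k=1}^j\gamma_k(F_{k-1}-F_k).$$

The next proof uses a noncausal filter, in the spirit of the multipliers of Zames and Falb [19].

**Lemma 2** *There are absolute constants $\eta\in(0,1]$, $\ell_0$ and $C_0\ge1$ such that, if $\|A\|\le\eta$ and $\ell\ge\ell_0$, every $\ell$-slow ramp satisfies $\bar K+b\le C_0^2W$.*

*Proof.* Assume $m\ge1$. In this proof, $C$ and $O(\cdot)$ involve absolute constants, valid for all $\eta\le1$ and all sufficiently large $\ell$.

Extend $x_k,y_k,p_k,q_k,\theta_k$ as constants for $k\le0$ and for $k\ge m$. Define $r_k,s_k,\tilde s_k,\gamma_k$ on $\mathbb Z$ by the same formulas as before. The two update equations in (4) hold for $1\le k\le m$. For every $k$, the vectors

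$$\theta_k^{1/2}r_k,\qquad\theta_k^{-1/2}s_k,\qquad\theta_k^{-1/2}\tilde s_k,\qquad u_k:=\theta_k^{-1/2}\Delta x_k,\qquad v_k:=\theta_k^{1/2}\Delta y_k$$

have norm $O(\bar K^{1/2})$. Also $\theta_{k+J}/\theta_k=1+O(|J|/\ell)$ for $|J|\le\ell$. With sums over $\mathbb Z$, set

$$B(J)=\sum_k(B^x_{k,k+J}+B^y_{k,k+J}),\qquad P(J)=B(J)+B(-1-J),$$

$$\Phi=\sum_k\gamma_k\Delta F_k,\qquad Z=b+\bar K+|\Phi|.$$

Each sum has finitely many nonzero terms. Note that $B(0)=0$ and $P(0)=B(-1)=b$.

*Step 1: an identity with a time lag.* Define

$$\Lambda_k(J)=\langle r_{k-J},\Delta x_k\rangle+\langle\tilde s_k,\Delta y_{k-J}\rangle.$$

Expanding the definitions gives, for all integers $k$ and $J$,

$$\begin{aligned}\Lambda_k(J)={}&F(x_k,y_{k-J})-F(x_{k-1},y_{k-J-1})\\&-B^x_{k-J,k}-B^y_{k,k-J-1}+B^x_{k-J,k-1}+B^y_{k,k-J}.\end{aligned}\tag{7}$$

Let $1\le J\le2\sqrt\ell$, so that $\Lambda_k(\pm J)=O(\bar K)$. Sum (7) for $J$ and for $-J$, and subtract. This yields

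$$P(J-1)-P(J)=\sum_k\Big(1-\frac{\theta_{k-J}}{\theta_k}\Big)\Lambda_k(J)+E(J),\tag{8}$$

where

$$E(J)=\sum_k\Big(\frac{\theta_{k-J}}{\theta_k}\Lambda_k(J)-\Lambda_{k-J}(-J)\Big).$$

By (4), the terms of $E(J)$ with $J<k\le m$ vanish. So do those with $k\le0$ or $k>m+J$. Hence $E(J)=O(J\bar K)$, and

$$\begin{aligned}E(1)&=\frac{\theta_0}{\theta_1}\langle r_0,\Delta x_1\rangle-\langle s_0,\Delta y_1\rangle+\langle s_m,\Delta y_m\rangle-\langle r_m,\Delta x_m\rangle\\&=K_m+O\big(\sqrt{K_0\bar K}+\eta\bar K\big).\end{aligned}\tag{9}$$

The sequence $\gamma_k$ has total variation at most $2/\ell$, and $\sum\gamma_k^2\le1/\ell$. Expanding $\theta_{k-J}/\theta_k=\exp(-2\gamma_{k-J+1}-\dots-2\gamma_k)$ therefore gives

$$\sum_k|1-\theta_{k-J}/\theta_k-2J\gamma_k|\le CJ^2/\ell.$$

By concavity, $F(x_k,y_{k-J})-F_k$ lies between

$$\langle s_{k-J}+A(x_k-x_{k-J}),\,y_{k-J}-y_k\rangle\quad\text{and}\quad\langle s_k,\,y_{k-J}-y_k\rangle,$$

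so it is $O(J^2\bar K)$. Multiplying (7) by $\gamma_k$ and summing by parts, we get

$$\sum_k\gamma_k\Lambda_k(J)=\Phi+O\big(\ell^{-1}[J^2\bar K+P(J)+P(J-1)]\big).$$

Thus (8) becomes

$$P(J-1)-P(J)=2J\Phi+E(J)+O\big(J\ell^{-1}[J^2\bar K+P(J)+P(J-1)]\big).\tag{10}$$

In particular, $P(J)\le(1+CJ/\ell)(P(J-1)+CJZ)$. The product of the factors $1+CJ/\ell$ over $J\le2\sqrt\ell$ is bounded. Consequently

$$0\le B(J)\le CJ^2Z\qquad\text{for }|J|\le2\sqrt\ell.\tag{11}$$

Taking $J=1$ in (10) and using (9), we also obtain

$$K_m+2\Phi=b-B(1)-B(-2)+O\big(\sqrt{K_0\bar K}+(\eta+\ell^{-1})Z\big).\tag{12}$$

*Step 2: reduction to a correlation.* Put

$$z_k=(u_k,v_k),\qquad\sigma_k=(\theta_k^{1/2}\Delta p_k,\ \theta_k^{-1/2}\Delta q_k),\qquad G(J)=\sum_k\langle\sigma_k,z_{k+J}\rangle.$$

We have $\langle\Delta p_i,\Delta x_k\rangle=B^x_{i-1,k}+B^x_{i,k-1}-B^x_{i,k}-B^x_{i-1,k-1}$, and the same identity holds for $y$. Together with (11), this gives, for $|J|\le\sqrt\ell$,

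$$G(J)=B(J+1)-2B(J)+B(J-1)+O\big((1+|J|)^3Z/\ell\big).\tag{13}$$

Let $T=\sum_k\langle\sigma_k,\Delta z_k\rangle=G(0)-G(-1)$. By (13), $T=B(1)+3b-B(-2)+O(Z/\ell)$. Since $B(1)\ge0$, equation (12) implies

$$K_m+2b+2\Phi\le T+C\sqrt{K_0\bar K}+C(\eta+\ell^{-1})Z.\tag{14}$$

Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $0<\varepsilon\le1$ and $\eta=\varepsilon/4$. The constants $C$ below do not depend on $\varepsilon$. By Parseval's identity,

$$T=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}\langle\hat\sigma,\widehat{\Delta z}\rangle\,d\omega.$$

Split this as $T_{\rm lo}+T_{\rm hi}$ using the weights $\chi(\omega/\varepsilon)$ and $1-\chi(\omega/\varepsilon)$.

*Step 3: high frequencies.* From $\Delta p_k=\Delta r_k-A^T\Delta y_k$, $\Delta q_k=A\Delta x_{k-1}-\Delta\tilde s_k$ and (4), we find

$$\sigma_k=-\Delta z_k+(-A^Tv_k,\ Au_{k-1})+\rho_k.$$

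The remainder $\rho$ is the sum of a vector of norm $\sqrt{K_0}$ at $k=1$, a vector of norm $\sqrt{K_m}$ at $k=m+1$, and terms $O(\gamma_k\bar K^{1/2})$. Hence

$$\sum_k\|\rho_k\|^2\le K_0+K_m+C\bar K/\sqrt\ell.$$

For $\varepsilon\le|\omega|\le\pi$ we have $\|\widehat{\Delta z}\|\ge\frac\varepsilon2\|\hat z\|$. At these frequencies, the transform of $(-A^Tv_k,Au_{k-1})$ has norm at most $\eta\|\hat z\|\le\frac12\|\widehat{\Delta z}\|$. It follows that

$$\operatorname{Re}\langle\hat\sigma,\widehat{\Delta z}\rangle\le-\tfrac12\|\widehat{\Delta z}\|^2+\|\hat\rho\|\,\|\widehat{\Delta z}\|\le\tfrac12\|\hat\rho\|^2.$$

Therefore $T_{\rm hi}\le\frac12(K_0+K_m)+C\bar K/\sqrt\ell$.

*Step 4: low frequencies.* The Fourier coefficients of $\chi(\omega/\varepsilon)$ are $\varepsilon\psi(\varepsilon J)$, where $\psi$ is a fixed even Schwartz function. Thus

$$T_{\rm lo}=\sum_J\alpha_JG(J),\qquad\alpha_J=\varepsilon\psi(\varepsilon J)-\varepsilon\psi(\varepsilon(J+1)).$$

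For $|J|>\sqrt\ell$, use the rapid decay of $\alpha_J$ and the bound $|G(J)|\le C\ell^3\bar K$. For $|J|\le\sqrt\ell$, insert (13), sum by parts twice and apply (11). The boundary terms also decay rapidly, and we obtain

$$|T_{\rm lo}|\le CZ\sum_JJ^2|\alpha_{J+1}-2\alpha_J+\alpha_{J-1}|+o(1)Z.$$

Here $o(1)$ depends only on $\varepsilon$ and $\ell$, and tends to zero as $\ell\to\infty$ for fixed $\varepsilon$. The second differences of $\alpha_J$ are $O(\varepsilon^4(1+\varepsilon|J|)^{-4})$, so the sum is $O(\varepsilon)$.

*Step 5: conclusion.* Fix $\varepsilon$ small and then $\ell_0$ large, so that all the error terms proportional to $Z$ or $\bar K$ add up to at most $Z/4$. Then (14) yields

$$\tfrac12K_m+b\le C\sqrt{K_0\bar K}+\tfrac14\bar K+3W.$$

Every initial part of the ramp is $\ell$-slow, with no larger $\bar K$ or $W$. Applying the inequality to the part ending where $\bar K$ is attained gives $\bar K\le CW$. This is immediate if the maximum is at index $0$. The bound on $b$ follows. □

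The next lemma uses the quadratic form with a cross term that appears in [4, 10].

**Lemma 3** *Let $\|A\|\le1$ and $w\in\partial f(\hat x)$. Along any ramp,*

$$\Xi:=\max_{0\le k\le m}\|x_k-\hat x\|\le\|x_0-\hat x\|+2\|w\|\sum_{k=1}^m\theta_k+3\theta_mD+\sqrt{\theta_mb}.$$

*Proof.* Take $\hat p,\hat y$ from (5). Put $\xi_k=x_k-\hat x$, $\zeta_k=y_k-\hat y$ and $c_k=\langle\zeta_k,A\xi_k\rangle$. The subgradient inequalities give

$$\langle p_k-\hat p,\xi_k\rangle\ge0,\qquad\langle p_k-\hat p,\xi_{k-1}\rangle\ge-B^x_{k,k-1}.$$

The analogous inequalities hold for $q_k-A\hat x$ and $\zeta$. Pair the equations (4) with $\xi_k+\xi_{k-1}$ and $\theta_k^2(\zeta_k+\zeta_{k-1})$, and add. This gives

$$\Delta\|\xi_k\|^2+\theta_k^2\,\Delta\|\zeta_k\|^2+\theta_k\,\Delta c_k\le\theta_k(B^x_{k,k-1}+B^y_{k,k-1})+2\theta_k\|w\|\Xi.$$

Now $\theta_k$ is nondecreasing, $\|\zeta_k\|\le D$ and $|c_k|\le D\Xi$. Summation by parts up to the maximizing index yields

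$$\Xi^2\le\|\xi_0\|^2+\theta_m^2D^2+\theta_mb+\Big(2\theta_mD+2\|w\|\sum_k\theta_k\Big)\Xi,$$

which implies the claim. □

### 4.2 Recursive blocks

Recursive steplength patterns are known to accelerate gradient descent [1]. Ours is built from ramps.

Fix a smallest steplength $\theta_*>0$. For integers $j\ge0$, $n\ge2$ and $d\ge2$, define a list $\mathcal S(j,n,d)$ ending at $\theta=\theta_*e^{2j}$ as follows.

- If $j<6d$, the list consists of $\theta_*$ followed by $jn$ steps, each $e^{2/n}$ times the previous one. We call this a *leaf*.
- If $j\ge6d$, the list consists of $\mathcal S(j-3d,n/4,d+1)$, then $\mathcal S(j-6d,n/4,d+1)$, then $6dn$ steps, each $e^{2/n}$ times the previous one.

By induction, the length is at most $24dn$. We call the last $jn$ or $6dn$ steps the *final piece*. Their sum is at most $n\theta$. The entries from the start of the last leaf to the end of the list form a ramp, the *terminal ramp*.

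Let $d_0\ge10$ be an absolute integer, chosen in Lemma 4. For a power $n$ of four and $\theta>0$, define the block

$$\mathcal B(n,\theta)=\mathcal S(j,n,d_0),\qquad j=\lceil\log n\rceil,\quad\theta_*=\theta e^{-2j}.$$

Its entries lie in $[\theta/(en)^2,\theta]$.

The recursion has depth at most $j/30$. Hence each list $\mathcal S(j',n',d')$ occurring in it has $n'\ge n^{9/10}$ and $e^{2d'}\le e^{2d_0}n^{2/15}$. Its terminal ramp has at most $jn$ steps and satisfies $\gamma_1+\sum\gamma_k^2\le(1+j)n^{-9/10}$. If $n$ exceeds a threshold depending only on $d_0$, every such list therefore has $n'\ge e^{2d'}$ and a $\sqrt n$-slow terminal ramp, with $\sqrt n\ge\ell_0$. We consider only these blocks.

**Lemma 4** *If $d_0$ is large enough, the following holds for each list $\mathcal S(j,n,d)$ occurring in a block. Run the list from a state with primal point $x$ and residual $r$, and put*

$$\Gamma=e^d,\qquad a=\sqrt{\frac{\delta_{n\theta}(x)}n}+\frac{\sqrt\theta D}n,\qquad c=\sqrt{\theta_*}\,(D+\|r\|),\qquad V=\Gamma a+c.$$

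*Then the quantity $W$ of the terminal ramp and the final point $x^+$ satisfy*

$$\sqrt W\le\Gamma a+(3+\Gamma^{-1/2})c,\tag{15}$$

$$\|x^+-\hat x\|\le\|x-\hat x\|+4n\theta\|w\|+6\theta D+8C_0\sqrt\theta\,V\quad\text{whenever }w\in\partial f(\hat x).\tag{16}$$

*Proof.* We argue by induction from the leaves. The constants $C$ in this proof do not depend on $d_0$.

The pair $(\hat x,w)$ of Proposition 1(ii), with $\lambda=n\theta$, satisfies

$$\|w\|\le2a/\sqrt\theta,\qquad\|x-\hat x\|\le2n\sqrt\theta\,a,\qquad f(x)-f(\hat x)\le2na^2.\tag{17}$$

Also $\sqrt\theta D\le na$. So for any list satisfying (15) and (16), Lemma 2 and Proposition 1(i) give

$$\sqrt{K^+}\le CV,\qquad\|x^+-x\|\le C\sqrt\theta\,(na+V),\qquad f(x^+)-f(x)\le CV(na+V),\tag{18}$$

where $K^+$ is the final energy.

Put $\bar a=a+\Gamma^{-2}V$. Since $n\ge\Gamma^2$, we have $a\le\bar a\le V\le n\bar a$. Let $x''$ be the point just before the final piece, and let $W''$ be the quantity $W$ of the terminal ramp stopped there. We first prove

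$$\begin{gathered}\sqrt{W''}\le\big(3+(e\Gamma)^{-1/2}\big)c+CV/\Gamma,\\\|x''-x\|\le Cn\sqrt\theta\,\bar a,\qquad f(x'')-f(x)\le Cn\bar aV.\end{gathered}\tag{19}$$

*A leaf.* Only the step $\theta_*$ precedes the final piece. By Proposition 1(iii) and (4), its residuals satisfy $\sqrt{\theta_*}\|r''\|\le c$ and $\|s''\|/\sqrt{\theta_*}\le2c$. Thus $W''\le5c^2$ and $\|x''-x\|\le\sqrt{\theta_*}\,c$. Proposition 1(i) gives $f(x'')-f(x)\le3c^2$. This proves (19).

*Two sublists.* They end at $\theta'=\Gamma^{-6}\theta$ and $\theta''=\Gamma^{-12}\theta\ge\theta_*$. Denote their input quantities by $a_1,c_1,V_1$ and $a_2,c_2,V_2$.

We have $a_1\le2a$, $c_1=c$ and $V_1\le6V$. By (18), the first sublist ends at a point $x'$ whose residuals satisfy

$$\|r'\|\le CV/\sqrt{\theta'},\qquad\|s'\|\le CV\sqrt{\theta'}.$$

Proposition 1(i) and $a\le V/\Gamma$ now give

$$\frac{\delta_{n\theta''/4}(x')}{n/4}\le\frac{4D\|s'\|}n+\frac{\theta''\|r'\|^2}2\le C\Gamma^{-3}aV+C\Gamma^{-6}V^2\le C\Gamma^{-4}V^2.$$

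It follows that

$$a_2\le C\Gamma^{-2}V,\qquad c_2\le c+C\Gamma^{-3}V,\qquad V_2\le CV.$$

Inequality (15) for the second sublist, whose parameter is $e\Gamma$, gives the first bound in (19). Adding the bounds (18) for the two sublists gives the other two.

*The final piece.* Use the pair $(\hat x,w)$ in (17). By Lemmas 2 and 3 and by (19), at the start of this piece and throughout it,

$$\|x_k-\hat x\|\le Cn\sqrt\theta\,\bar a+C_0\sqrt{\theta W},\qquad\|s_k\|\le C_0\sqrt{\theta W}.$$

Let $F''$ be the value of $F$ at the start of the piece. Proposition 1(i) gives

$$F''-F_k\le f(x'')-f(\hat x)+\|w\|\,\|x_k-\hat x\|+D\|s_k\|\le Cn\big(\bar aV+a\sqrt W\big).$$

On this piece $\gamma_k=1/n$, so $W\le W''+C\bar aV+Ca\sqrt W$. Hence

$$\sqrt W\le\sqrt{W''}+C\sqrt{\bar aV}.$$

Moreover, $\sqrt{\bar aV}\le\sqrt{aV}+V/\Gamma\le\Gamma^{2/3}a+2\Gamma^{-2/3}V$. With (19), we obtain

$$\sqrt W\le C\Gamma^{2/3}a+\big(3+(e\Gamma)^{-1/2}+C\Gamma^{-2/3}\big)c.$$

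Since $\Gamma\ge e^{d_0}$, this proves (15) for $d_0$ large.

Now let $w\in\partial f(\hat x)$ be arbitrary. Since $\sqrt W\le4V$, Lemma 3 shows that the final piece increases the distance to $\hat x$ by at most

$$U=2n\theta\|w\|+3\theta D+4C_0\sqrt\theta\,V.$$

The preceding part increases it by at most $\sqrt\theta\,c\le U$ for a leaf. For two sublists, the increase is at most $C\Gamma^{-3}U\le U$ by induction, again for $d_0$ large. This proves (16). □

Fix $d_0$ and apply Lemmas 2 and 4 to a whole block $\mathcal B(n,\theta)$, with $\hat x=x^*$ and $w=0$. Since $\theta_*\le\theta/n^2$, there is an absolute constant $C_1\ge1$ such that

$$n\sqrt{\theta K^+}\le C_1Y,\qquad\|x^+-x^*\|\le\|x-x^*\|+6\theta D+C_1Y/n,\tag{20}$$

where

$$Y^2=n\theta\,(f(x)-f(x^*))+\theta^2D^2+\theta^2\|r\|^2.$$

### 4.3 The complete sequence

Fix a power of four $\nu\ge4C_1$ above the threshold of Section 4.2, and put $n_i=4^i\nu$.

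**Lemma 5** *Let $0<\vartheta_i\le2\vartheta_{i-1}$, $D\sum_{i\ge0}\vartheta_i\le R$ and $\|x_0-x^*\|\le R$. Let stage $0$ be the single step $\vartheta_0$, and let stage $i\ge1$ be $\mathcal B(n_i,\vartheta_i)$. At the end of stage $i$,*

$$\|x-x^*\|\le CR,\qquad\|r\|\le\frac{CR}{n_i\vartheta_i},\qquad\|s\|\le\frac{CR}{n_i},$$

*where $C$ is an absolute constant.*

*Proof.* Let $R_i=\|x-x^*\|$ and $X_i=n_i\sqrt{\vartheta_iK}$ at the end of stage $i$. Then $\|r\|\le X_i/(n_i\vartheta_i)$ and $\|s\|\le X_i/n_i$. Set $C_2=\max\{12C_1^2,2\nu\}$ and

$$\bar R_0=3R,\qquad\bar R_i=(1+C_2/n_i)\bar R_{i-1}+6\vartheta_iD.$$

We have $\bar R_i\le9R\exp(C_2\sum_l1/n_l)\le CR$. It suffices to prove $R_i+R\le\bar R_i$ and $X_i\le C_2\bar R_i$.

For $i=0$, Proposition 1(iii) gives $R_0\le2R$. Hence $\|\Delta x\|\le3R$ and $\|s\|\le4R$, so $X_0\le5\nu R\le C_2\bar R_0$.

For $i\ge1$, Proposition 1(i) bounds the quantity $Y$ in (20) by

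$$Y^2\le8X_{i-1}(R_{i-1}+R)+R^2+4X_{i-1}^2/\nu^2.$$

The induction hypothesis then gives

$$C_1^2Y^2\le(9C_1^2C_2+C_2^2/4)\bar R_{i-1}^2\le C_2^2\bar R_{i-1}^2.$$

Both claims now follow from (20). □

We state the main result in the original scaling.

**Theorem 2** *There is an absolute constant $C$ with the following property. For $N\ge1$, $\kappa\ge1$ and $L,R,D>0$, put $\mu=N^{-1}+\kappa^{-1/4}$. There are positive steplengths, depending only on these five numbers, with ratio at most $\kappa$ and $\theta_k\tau_kL^2\le1$, such that on every $(L,R,D)$-instance*

$$\|r_N\|\le CLD\mu,\qquad\|s_N\|\le CLR\mu,\qquad\operatorname{Gap}(x_N,y_N)\le CLRD\mu.$$

*Consequently,*

$$\tfrac1{128}\big(N^{-1}+\kappa^{-1/4}\big)\le\mathcal G(N,\kappa)\le C\big(N^{-1}+\kappa^{-1/4}\big).$$

*Proof.* Normalize as at the start of this section. Let $M\ge1$ be the largest integer with $33d_0n_M\le\min\{N,\kappa^{1/4}\}$, and put $M=0$ if there is none. In both cases $1/n_M\le C\mu$.

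Use stages $0,\dots,M$ with $\vartheta_i=2^{i-M}R/D$. They contain at most $N$ steps. If $M=0$, their ratio is $1$. Otherwise every primal steplength is at least $R/(e^2n_M^2D)$, so their ratio is at most $(en_M)^4\le\kappa$.

To reach exactly $N$ steps, insert initial steps with $\theta=R/(ND)$ and $\tau=D/(NR)$. These have ratio $1$, and by Proposition 1(iii) they leave $\|x-x^*\|\le2R$.

Lemma 5, with $2R$ in place of $R$, gives $\|r_N\|\le CD/n_M$, $\|s_N\|\le CR/n_M$ and $\|x_N-x^*\|\le CR$. Proposition 1(i) then bounds the gap by $CRD/n_M$. Undoing the normalization multiplies the residuals and the gap by $L/\eta$.

The lower bound follows from Theorem 1 and Proposition 2. □

**Corollary 1** *There are infinite sequences of steplengths satisfying (3) and depending only on $L$, and indices $k_i\asymp4^i$, such that $(x_{k_i},y_{k_i})$ approaches the set of saddle points on every $(L,R,D)$-instance, for all $R$ and $D$.*

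*Proof.* Use all the stages, with $\vartheta_i=3^{-i}$ in the normalized problem. Stage $i\ge1$ has $O(4^i)$ steps, all at most $3^{-i}$. Its last $n_i$ steps are at least $e^{-2}3^{-i}$. This gives (3).

Lemma 5 applies after enlarging $R$ if necessary. The pairs at the ends of the stages are bounded and their residuals tend to zero. Since subdifferentials have closed graphs, every cluster point is a saddle point. □

## 5 Applications to Total Variation image restoration problems

For an image of $n_p$ pixels, let $A$ be $\beta$ times the usual discrete gradient, and let $h$ be the indicator of the product of the unit discs. Theorem 2 applies with $L=\sqrt8\,\beta$ and $D=2\sqrt{n_p}$. It needs no smoothness or Lipschitz continuity of $f_0$, so it covers the Gaussian, Poisson and impulse denoising models of [5].

### 5.1 Gaussian noise

For a quadratic data term, restarting gives a faster rate for the unrestricted duality gap.

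**Corollary 2** *Consider TV denoising with $f_0(x)=\frac12\|x-g\|^2$ and $x_0=g$. There are steplengths depending only on $L$ and $D$ such that, at $k=2^{i+1}-2$ for every $i\ge1$,*

$$f(x_k)-\min_xF(x,y_k)=O(L^2D^2/k^2),$$

*with an absolute implied constant.*

*Proof.* With $\kappa=N^4$, Theorem 2 gives $\|r_N\|\le CLD/N$ and $\|s_N\|\le CLR/N$ for some absolute $C\ge1$. Put $R_i=5CLD\,2^{-i}$. Initially $\|g-x^*\|=\|A^Ty^*\|\le LD\le R_0$.

In round $i$, use the theorem with $N=2^i$ and $R=R_{i-1}$. By strong convexity, the resulting state satisfies

$$\tfrac12\|x-x^*\|^2\le f(x)-\min_{x'}F(x',y)\le D\|s\|+\tfrac12\|r\|^2\le\tfrac{21}2C^2L^2D^24^{-i}\le\tfrac12R_i^2.$$

This closes the induction and proves the bound. □

### 5.2 Impulse noise

We finally show that the subsequence in Corollary 1 cannot be replaced by the whole sequence. On two pixels, consider

$$f(x)=\|x-g\|_1+\beta|x(2)-x(1)|,\qquad g=(-a,a),\quad a>0,\quad\beta>1.\tag{21}$$

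Here $A=\beta(-1,1)$ and $h$ is the indicator of $[-1,1]$. The minimizers are the constant images with value in $[-a,a]$. The only dual solution is $y^*=1/\beta$.

**Theorem 3** *Fix any positive sequences $\theta_k,\tau_k$, and apply (2) to (21) from $x_0=g$, $y_0=0$. For all but countably many $\beta>1$, the following holds for all but countably many $a>0$: either $\operatorname{dist}(x_k,X^*)\not\to0$, or $|y_k|=1$ infinitely often. In both cases the pair does not converge to the set of saddle points.*

*Proof.* By symmetry $x_k=(-t_k,t_k)$, with $t_0=a$ and $\operatorname{dist}(x_k,X^*)=\sqrt2\,|t_k|$. Each iteration selects one formula from each of the lists

$$\begin{aligned}y_k&\in\{-1,\ \ y_{k-1}+2\beta\tau_kt_{k-1},\ \ 1\},\\t_k&\in\{t_{k-1}-\theta_k(\beta y_k-1),\ \ a,\ \ t_{k-1}-\theta_k(\beta y_k+1)\}.\end{aligned}$$

The middle dual formula applies when $|y_k|<1$, and the first primal formula applies when $t_k<a$.

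Any finite sequence of selections gives expressions

$$t_k=T_0(\beta)+aT_1(\beta),\qquad z_k:=\beta y_k-1=Z_0(\beta)+aZ_1(\beta),$$

with polynomial coefficients. At $\beta=0$ we have $T_1=1$, $Z_0=-1$ and $Z_1=0$. Thus $\Pi=T_1Z_0-T_0Z_1$ is a nonzero polynomial. There are countably many such polynomials. Fix $\beta>1$ that is a root of none of them.

Suppose that, for uncountably many $a$, we have $t_k\to0$ and $|y_k|<1$ eventually. For each such $a$ there is $k_0$ such that, for $k>k_0$,

$$z_k=z_{k-1}+2\beta^2\tau_kt_{k-1},\qquad t_k=t_{k-1}-\theta_kz_k.\tag{22}$$

Two distinct values $a,a'$ must share $k_0$ and all selections up to $k_0$. Since (22) preserves determinants, their trajectories satisfy

$$t_kz_k'-t_k'z_k=(a-a')\,\Pi(\beta)\ne0\qquad\text{for all }k\ge k_0.$$

But $t_k,t_k'\to0$ and $z_k,z_k'$ are bounded, which is a contradiction. □

**Remark.** Under (3), the theorem of [5] recalled in the Introduction excludes the first alternative. For the parameters in Theorem 3, the dual iterate then returns infinitely often to the boundary, although the dual solution is interior.

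## 6 Conclusions

For the implicit scheme (2) with a bounded dual domain, we have determined up to absolute constants the best worst-case gap of the last pair, as a function of the iteration count and the steplength ratio. The order $1/N$ is attainable without extrapolation, averaging or negative steplengths. A ratio of order $N^4$ is necessary and sufficient for it. No positive *a priori* steplengths guarantee convergence of the whole primal–dual sequence.

These are results on worst-case order. The constant in Theorem 2 is very large, and we make no claim about numerical efficiency. The example in Theorem 1 uses a diagonal operator whose dimension may grow with $N$. We leave open whether the same barrier holds for TV operators, and whether the construction extends to the primal-explicit scheme of [5].
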